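# Clustering Tasks from One Gaussian Measurement Each

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-task compressive sensing gains its advantage by grouping related tasks, yet the signals that should determine the groups are seen only through a few projections, different for every task. Existing polynomial-time guarantees for very short tasks assume that the signals are exact copies of $K$ prototypes. We remove this assumption. Each task has its own arbitrary vector in the unit ball of $\mathbb R^M$ and supplies one independent standard Gaussian measurement, possibly with Gaussian noise of bounded variance. For $0<\eta\le\varepsilon\le1/2$, we use $M^{O(1)}(K/\eta)^{O(1/\varepsilon^2)}$ tasks and operations to build a summary of the hidden vectors. It reproduces the $K$-means cost (plus mean noise variance) of every set of $K$ centers in the ball, with relative error $\varepsilon$ and additive error $\eta$. For fixed $\varepsilon$, every polynomial-time approximation ratio for fully observed $K$-means therefore carries over, up to these errors. To compete with sparse centers, the number of tasks need only be logarithmic in $M$. We also prove two limits. The exponent of $K$ must grow polynomially in $1/\varepsilon$, and when clusters share only a support of growing size, no polynomial number of single measurements can estimate the cost.

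## 1 INTRODUCTION

A sparse linear inverse problem asks for a vector $x\in\mathbb R^M$ given a small number of inner products. The multi-task version supplies $L$ such problems, $y_j=\Phi_jx_j+\epsilon_j$, in the hope that related tasks can pool their measurements (Ji et al., 2009). We study the extreme case in which each $\Phi_j$ has a single row:

$$y_j=\langle\phi_j,x_j\rangle+\sqrt{\nu_j}\,\xi_j,\qquad j=1,\dots,L. \tag{1}$$

The observed vectors $\phi_j\sim\mathcal N(0,I)$ and the noise variables $\xi_j\sim\mathcal N(0,1)$ are independent of each other and of the unknown pairs $(x_j,\nu_j)$. These pairs are drawn independently from an unknown distribution $\mu$. Our only assumption on $\mu$ is the normalization $\|x\|^2+\nu\le1$. An arbitrary fixed list of pairs will also be covered.

Let $B$ be the unit ball, and call a nonempty set $C\subset B$ of at most $K$ points a *codebook*. Its cost is

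$$\mathcal L(C)=\mathbb E_\mu[f_C(x)+\nu],\qquad f_C(x)=\min_{c\in C}\|x-c\|^2, \tag{2}$$

and we write $\mathcal L^*=\min_C\mathcal L(C)$. Without noise, this is the $K$-means objective that we would minimize if every $x_j$ were visible.

Our starting point is the clustered sparse Bayesian learning method of Wang et al. (2015), which follows Qi et al. (2008) in learning the groups from the measurements. Its analysis describes global minimizers, and stationary points once the groups are fixed, but leaves open whether good groups can be found. Its synthetic experiments use two kinds of cluster. In one, tasks share a sparse core and add private innovations. In the other, they share only a support. In neither are two signals equal.

The available theory mostly concerns the case where they are equal. When $\mu$ has $K$ atoms, (1) is a mixture of linear regressions. Chen et al. (2020) gave a subexponential algorithm, and Diakonikolas & Kane (2020) a quasi-polynomial one. Kong et al. (2020) obtained polynomial time when some tasks have about $\sqrt K$ measurements. Diakonikolas & Kane (2025) obtained polynomial-time density estimation at constant noise. Cao et al. (2027) extended this to every common noise level and recovered noiseless atoms exactly. None of these results approximates (2) when the signals are all distinct and the clusters are as wide as the gaps between them. Estimating such a $\mu$ outright is the nonparametric random coefficient problem (Beran & Hall, 1992), which suffers from the curse of dimensionality.

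Methods that compress arbitrary data for $K$-means assume more control over the observations. They apply a common projection to all points (Makarychev et al., 2019), evaluate many common Fourier features of each point (Keriven et al., 2017), or design a nonlinear encoder (Chang et al., 2021). In (1), no direction is ever measured twice.

Section 2 states the principle behind our approach, Section 3 turns it into a Bayesian model, and Section 4 derives the algorithm. Sections 5 and 6 give the guarantees and their limits. All proofs are in the supplement that follows the references. Our contributions are:

- An algorithm, polynomial for fixed relative error, that approximates (2) for all codebooks at once, up to an inverse-polynomial additive term. It needs no mixture structure, separation, or minimum cluster size.
- A transfer of every $K$-means approximation algorithm to model (1), with extensions to sparse centers and to shared supports of fixed size.
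- Lower bounds showing that neither the relative accuracy nor the support size can enter polynomially.

## 2 MOTIVATING PRINCIPLES

Assigning each task to the center with the smallest residual does not approximate (2). With many centers, one of them will match a scalar measurement by accident. We therefore aim to describe the population without recovering any of its members.

Imagine seeing a noisy copy $\tilde x$ of $x$. If the noise is small along the directions that join centers, then the posterior mean of $x$ serves as well as $x$ for clustering. This holds even when the posterior mean is far from $x$. To state it, define the seminorm

$$\|w\|_C=\max_{c\ne c'\in C}\frac{\langle w,c-c'\rangle}{\|c-c'\|},$$

with $\|w\|_C=0$ when $|C|=1$.

**Lemma 1.** *Let $P$ be a finite measure on pairs $(x,O)$ with $x\in B$. Let $\tilde x$ be a square-integrable function of $O$, and let $z=\mathbb E_P[x\mid O]$. For every codebook $C$ and $\beta\in(0,1)$,*

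$$0\le\int\big[f_C(z)+\|x-z\|^2-f_C(x)\big]dP\le\beta\int f_C(z)\,dP+\frac{16}{\beta}\int\|\tilde x-x\|_C^2\,dP.$$

The term $\|x-z\|^2$ does not depend on $C$, so it acts as the offset in a coreset in the sense of Feldman et al. (2013). For Gaussian noise of variance $\sigma^2$ per coordinate, the last integrand is of order $\sigma^2\log K$ in any dimension. Conditioning on a Gaussian observation to decompose a measure is an idea from stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022).

Three requirements follow.

1. The noise level must adapt to the distance from $x$ to a reasonable center, so that the error is relative to the cost.
2. The distribution of posterior means must be computed from (1), since the noisy copies are never observed.
3. That computation must avoid storing moment tensors of logarithmic order.

## 3 MODEL DESCRIPTION

We first add independent $\mathcal N(0,\eta)$ noise to each $y_j$, which raises every cost by exactly $\eta$. In this section and the next we may thus assume $\nu\ge\eta$.

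Fix a small $\beta\le1/10$ with $1/\beta$ an integer. Define scales $v_\ell=6\cdot2^{-\beta\ell}$ for $\ell=0,\dots,J-1$, stopping at the first one that is at most $\eta/2$. Put

$$\delta=\frac{(\beta\eta)^2}{KJ},\qquad n=\Big\lceil2^{13}\beta^{-2}\log\frac1\delta\Big\rceil,\qquad t=\frac n{32},\qquad\sigma_\ell^2=\frac{v_\ell}t. \tag{3}$$

All implied constants below are absolute.

**Localization:** Suppose we hold a provisional codebook $A$, whose elements we call anchors. For $a\in A$, write $d_a=\|x-a\|^2+\nu$. As in the coresets of Chen (2009), we divide the population into rings around the anchors. Since $d_a$ is hidden, the rings are defined by a soft window:

$$\kappa(s)=\Pr\big\{e^{-2}\le\mathrm{Bin}(n,e^{-s})/n\le e^{-1}\big\}.$$

This approximates the indicator of $[1,2]$. Expanding the binomial probabilities and using $e^{-2}>1/8$ gives

$$\kappa(s)=\sum_{4t\le k\le n}b_ke^{-ks},\qquad\sum_k|b_k|\le3^n,\qquad\kappa(s)\le2^ne^{-4ts}. \tag{4}$$

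**Auxiliary Observations:** At scale $\ell$, let $\tilde x=x+\sigma_\ell g$ with $g\sim\mathcal N(0,I)$. Let $a=a(\tilde x)$ be the anchor nearest to $\tilde x$. Define a finite measure $P$ by

$$\int F\,dP=\beta\sum_\ell\mathbb E\big[\kappa(d_a/v_\ell)\,F(x,\nu,\ell,\tilde x)\big]. \tag{5}$$

The anchor is selected by $\tilde x$ rather than by $x$. This lets us divide mass among overlapping rings without ever estimating an integral over a Voronoi cell of the hidden vectors.

Let $z=\mathbb E_P[x\mid\ell,\tilde x]$, and define

$$\Delta^\circ=\int\big[(2\log2)v_\ell-\|z-a\|^2\big]dP,\qquad\mathcal L^\circ(C)=\int f_C(z)\,dP+\Delta^\circ.$$

**Lemma 2.** *The total mass of $P$ is $1+O(\beta)$, and $\Delta^\circ\ge-O(\beta)\mathcal L(A)$. Moreover, every codebook $C$ satisfies*

$$|\mathcal L^\circ(C)-\mathcal L(C)|\le O(\beta)\big(\mathcal L(C)+\mathcal L(A)\big).$$

Good anchors thus give a relative approximation. Poor anchors still give enough accuracy to find better ones.

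## 4 ALGORITHM DERIVATION

Fix an anchor $a$ and a scale, and drop the subscript $\ell$. Let $\rho$ be the law of $u=(x-a)/\sigma$ weighted by $\kappa(d_a/v)$. Its mass is at most one. Define

$$Z(g)=\int e^{\langle g,u\rangle-\|u\|^2/2}d\rho,\qquad G(g)=\int u\,e^{\langle g,u\rangle-\|u\|^2/2}d\rho.$$

Reparametrize the auxiliary observation as $\tilde x=a+\sigma g$. On the part of $P$ belonging to this anchor and scale, the density of $g$ relative to $\mathcal N(0,I)$ and the posterior mean are, respectively,

$$\beta Z(g)\,\mathbf 1\{a\text{ is nearest to }a+\sigma g\},\qquad z=a+\sigma\frac{G(g)}{Z(g)}. \tag{6}$$

It remains to evaluate the evidence $Z$ and its gradient $G$.

**Moments:** Put $T_m=\int u^{\otimes m}d\rho/\sqrt{m!}$. The Hermite tensors are $H_m(g)=\mathbb E_h(g+\mathrm ih)^{\otimes m}$, where $h\sim\mathcal N(0,I)$. Their generating function gives

$$Z=\sum_{m\ge0}\frac{\langle T_m,H_m\rangle}{\sqrt{m!}},\qquad\langle G,w\rangle=\sum_{m\ge1}\frac{\sqrt m\,\langle T_m,H_{m-1}\otimes w\rangle}{\sqrt{(m-1)!}}. \tag{7}$$

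From one task and an independent $h\sim\mathcal N(0,I)$, form

$$S_m=\mathrm{Re}\sum_kb_k\,e^{\mathrm i\sqrt{2k/v}\,(y-\langle\phi,a\rangle)}\Big(\sqrt{\tfrac t{2k}}\,(h-\mathrm i\phi)\Big)^{\otimes m}. \tag{8}$$

We will show that $\mathbb ES_m=\int u^{\otimes m}d\rho$. Fourier or Gaussian weights that suppress distant components also appear in Chen et al. (2020) and Cao et al. (2027).

**Compression:** We use the recursive projections of Liu & Li (2022) and Diakonikolas & Kane (2025). Those works use that the moment matrices of a $K$-atom measure have rank at most $K$. Ours need not have low rank, and the analysis relies on their traces instead.

Set $b=2^{5n}$, $q=M^22^{22n}$ and $\Pi_0=1$. For $m=1,\dots,2n$:

1. Let $\Pi'_m=\Pi_{m-1}\otimes I$.
2. Viewing $S_{2m}$ as a square matrix, average $\Pi'_mS_{2m}\Pi_m'^\top/m!$ over $q$ fresh tasks.
3. Let the rows of $U_m$ be the top $b$ orthonormal eigenvectors of this average, or all of them if there are fewer. Set $\Pi_m=U_m\Pi'_m$.

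Then, for $0\le m\le2n$, average $\Pi_mS_m/\sqrt{m!}$ over $q$ fresh tasks, and let $\hat T_m$ be $\Pi_m^\top$ applied to the result. Define $\hat Z$ and $\hat G$ from (7) by keeping the terms $m\le2n$, using $\hat T_m$ for $T_m$, and replacing $H_m(g)$ by the real part of an average of $(g+\mathrm ih)^{\otimes m}$ over $q$ draws of $h$.

Neither $\Pi_m$ nor $\hat T_m$ is written out. We only apply $\Pi_m$ to rank-one tensors, using

$$\Pi_m(w_1\otimes\dots\otimes w_m)=U_m\big(\Pi_{m-1}(w_1\otimes\dots\otimes w_{m-1})\otimes w_m\big).$$

**Lemma 3.** *This construction uses $M^{O(1)}2^{O(n)}$ tasks and operations, and each evaluation takes $M^{O(1)}2^{O(n)}$ operations. With expectation over the tasks, the internal randomness and an independent $g\sim\mathcal N(0,I)$,*

$$\mathbb E\big[|\hat Z(g)-Z(g)|^2+\|\hat G(g)-G(g)\|^2\big]\le2^{-n}.$$

**One Round:** For each anchor and scale, draw $n_s=KM2^{3n}$ standard Gaussian vectors $g$. Whenever $a$ is nearest to $a+\sigma g$ and $\hat Z(g)>0$, output the point and weight

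$$\hat z=\mathrm{proj}_B\big(a+\sigma\hat G(g)/\hat Z(g)\big),\qquad w=\beta\hat Z(g)/n_s.$$

Let $\Delta$ be the positive part of $\sum w\,[(2\log2)v-\|\hat z-a\|^2]$, summed over all outputs. The resulting *summary* assigns to $C$ the value

$$\hat{\mathcal L}(C)=\sum_iw_if_C(\hat z_i)+\Delta. \tag{9}$$

**Iteration:** Start from $A=\{0\}$. Run a round, apply a constant-factor $K$-means algorithm to its output, and take the resulting centers, projected onto $B$, as the new anchors. Do this $\lceil\log_2(2/\eta)\rceil$ times, and return the summary from one further round.

## 5 ANALYSIS

We count real arithmetic operations, elementary function evaluations and Gaussian draws, with symmetric eigendecompositions charged at polynomial cost. From here on, $\mathcal L$ is the original cost, without the added noise.

**Arbitrary Populations:** Our main result is the following.

**Theorem 1.** *Assume model (1) with $\|x\|^2+\nu\le1$, and let $0<\eta\le\varepsilon\le1/2$. Using*

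$$M^{O(1)}(K/\eta)^{O(1/\varepsilon^2)} \tag{10}$$

*tasks and operations, one can compute a summary (9) with points in $B$ and $\Delta\ge0$ such that, with probability at least $0.9$, its total weight is at most $2$ and*

$$|\hat{\mathcal L}(C)-\mathcal L(C)|\le\varepsilon\mathcal L(C)+\eta\quad\text{for every codebook }C.$$

*The same holds for any fixed list of $L$ normalized pairs, with $\mu$ their empirical distribution, once $L$ exceeds a bound of the form (10).*

Since the guarantee is uniform, any optimizer may be run on the summary.

**Corollary 1.** *Under the same assumptions, an $\alpha$-approximation algorithm for ordinary $K$-means yields, with probability at least $0.9$, a codebook with*

$$\mathcal L(\hat C)\le\alpha(1+4\varepsilon)\mathcal L^*+4\alpha\eta. \tag{11}$$

Conversely, measurements can be simulated from the vectors. So with polynomially many tasks and an inverse-polynomial additive error, one measurement per task supports the same polynomial-time ratios as full observation, to within any fixed $\varepsilon$.

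The codebook also reconstructs individual signals. Give a new task $O(\varepsilon^{-2}\log(K/\eta))$ measurements and select the center $\hat c$ with the least residual. Each squared residual is $\|x-c\|^2+\nu$ times a chi-squared variable. A union bound therefore gives $\mathbb E[\|x-\hat c\|^2+\nu]\le(1+4\varepsilon)\mathcal L(\hat C)+5\eta$.

**Sparse Cores with Innovations:** Let $\mathcal L_D^*$ be the least cost of a codebook whose centers each have at most $D$ nonzeros. The signals themselves may be dense.

**Corollary 2.** *Guarantee (11), with $\mathcal L^*_D$ in place of $\mathcal L^*$, is attainable from*

$$D^{O(1)}(K/\eta)^{O(1/\varepsilon^2)}+O\big((KD/\eta)^2\log(2M)\big)$$

*tasks, in time polynomial in $M$ and this number. The returned centers are supported on a common set of $O(KD/\eta)$ coordinates.*

In the core-plus-innovation experiments of Wang et al. (2015), $\mathcal L^*_D$ is at most the mean energy of the innovations plus the mean noise variance. Corollary 2 allows these innovations to be arbitrary.

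**Shared Supports:** For a union $V$ of linear subspaces, define $\mathcal L(V)$ and $\hat{\mathcal L}(V)$ using squared distance to $V$. For coordinate subspaces, this is the energy lost when each task is restricted to the support of its cluster.

**Corollary 3.** *With $M^{O(1)}(K/\eta^{D+1})^{O(1/\varepsilon^2)}$ tasks and operations, the guarantee of Theorem 1 holds simultaneously for all unions of $K$ linear subspaces of dimension at most $D$.*

## 6 LIMITS

The exponents above depend on $\varepsilon$ and, in Corollary 3, on $D$. Some such dependence is necessary, even with unlimited computation.

**Theorem 2.** *Consider estimators in model (1) that succeed with probability at least $0.9$ for every normalized $\mu$.*

*(a) For every sufficiently small $\varepsilon$ and infinitely many $K$, finding a codebook of cost at most $(1+\varepsilon)\mathcal L^*+\varepsilon$ requires $K^{\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))}$ tasks. This holds with $M=O(\log K)$ and $\nu=1/2$.*

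*(b) For infinitely many $K$, with $M=2D=O(K\log K)$, there is a union $V$ of $K$ coordinate subspaces of dimension $D$ with the following property. Estimating $\mathcal L(V)$ within $\mathcal L(V)/2+\eta$, for some $\eta=\Theta(1/\log K)$, requires $K^{\Omega(\log K)}$ tasks. This holds without noise.*

Part (b) separates the two kinds of cluster used by Wang et al. (2015). From polynomially many single measurements, the cost of clustering around shared amplitudes can always be estimated to fixed relative accuracy, up to the additive term. The cost of clustering around shared supports cannot.

## 7 CONCLUSION

Polynomially many tasks, each seen through one Gaussian measurement, suffice to approximate the entire $K$-means objective of an arbitrary bounded population. The mechanism is an auxiliary Bayesian model whose justification does not depend on any prior being correct.

The polynomial is large, and we make no claim of practicality or about the updates of Wang et al. (2015). For exact noiseless mixtures, our additive term is weaker than the exact recovery of Cao et al. (2027). The best exponent of $K$, between roughly $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$, remains open, as does the case of non-Gaussian measurements.

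## SUPPLEMENT

### A Proof of Lemma 1

Let $c^*$ be a center nearest to $z$, chosen as a function of $O$. For every $c\in C$,

$$\|x-c\|^2=\|z-c\|^2+\|x-z\|^2+2\langle x-z,z-c^*\rangle+2\langle x-z,c^*-c\rangle.$$

The third term does not depend on $c$ and integrates to zero. Taking $c=c^*$ proves the left inequality.

Since $\|c^*-c\|\le2\|z-c\|$, the last term is at most

$$4\|x-z\|_C\|z-c\|\le\beta\|z-c\|^2+\frac4\beta\|x-z\|_C^2$$

in absolute value. Minimizing over $c$ and integrating gives

$$\int f_C(x)\ge(1-\beta)\int f_C(z)+\int\|x-z\|^2-\frac4\beta\int\|x-z\|_C^2.$$

Finally, $x-z=(x-\tilde x)-\mathbb E_P[x-\tilde x\mid O]$. The triangle and Jensen inequalities give $\int\|x-z\|_C^2\le4\int\|x-\tilde x\|_C^2$. ∎

### B Proof of Lemma 2

**The window.** If $s$ is at least $\beta$ away from both $1$ and $2$, then $e^{-s}$ is at least $\beta/10$ away from both $e^{-1}$ and $e^{-2}$. By Hoeffding's inequality and (3),

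$$\kappa\ge1-\delta\ \text{ on }[1+\beta,2-\beta],\qquad\kappa\le\delta\ \text{ outside }(1-\beta,2+\beta). \tag{12}$$

**The selected anchor.** Fix $(x,\nu)$. Let $a^*$ be the anchor nearest to $x$, and put $d=d_{a^*}\in[\eta,6)$. At scale $\ell$, let $a=a(x+\sigma_\ell g)$, $s_\ell=d/v_\ell$ and $s'_\ell=d_a/v_\ell\ge s_\ell$.

Set $\lambda^2=4\log(1/\delta)$. Except with probability $K\delta^2\le\delta$, every anchor $a'$ satisfies $\langle g,a'-a^*\rangle\le\lambda\|a'-a^*\|$. On this event, the choice of $a$ gives

$$d_a-d\le2\sigma_\ell\langle g,a-a^*\rangle\le4\sigma_\ell\lambda\sqrt{d_a}.$$

Since $\lambda/\sqrt t\le\beta/8$, we obtain $s_\ell'-s_\ell\le(\beta/2)\sqrt{s_\ell'}$. If $s_\ell\le3$, this forces $s'_\ell\le4$, and hence

$$s_\ell\le s_\ell'\le s_\ell+\beta. \tag{13}$$

**Summing over scales.** Write $\omega_\ell=\kappa(s'_\ell)$. On the event above, (12) and (13) leave three cases.

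- If $s_\ell\in[1+2\beta,2-2\beta]$, then $\omega_\ell\ge1-\delta$ and $d_a=(1+O(\beta))d$.
- If $s_\ell\notin(1-2\beta,2+2\beta)$, then $\omega_\ell\le\delta$.
- There are $O(1)$ other scales, and at these $v_\ell$ and $d_a$ are $O(d)$.

The $s_\ell$ form a geometric sequence of ratio $2^\beta$, with exactly $1/\beta$ terms in $[1,2)$. Over those terms,

$$\beta\sum s_\ell^{-1}=(1+O(\beta))\int_0^12^{-\theta}d\theta=\frac{1+O(\beta)}{2\log2}.$$

We always have $d_a,v_\ell\le6$. The exceptional events and window errors thus contribute $O(J\delta)$, and $J\delta\le\beta\eta\le\beta\min(1,d)$. Consequently, for every $(x,\nu)$, each of

$$\beta\sum_\ell\mathbb E_g\omega_\ell,\qquad\frac\beta d\sum_\ell\mathbb E_g[\omega_\ell d_a],\qquad\frac{(2\log2)\beta}d\sum_\ell v_\ell\,\mathbb E_g\omega_\ell \tag{14}$$

equals $1+O(\beta)$. The first of these gives the claim about total mass, and also

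$$\int(f_C(x)+\nu)\,dP=(1+O(\beta))\mathcal L(C). \tag{15}$$

**The offset.** The anchor is a function of $\tilde x$, so $\int\|x-a\|^2dP=\int(\|x-z\|^2+\|z-a\|^2)dP$. Since $\mathbb E_\mu d=\mathcal L(A)$, the last two expressions in (14) give

$$\Delta^\circ=\int(\|x-z\|^2+\nu)\,dP+O(\beta)\mathcal L(A). \tag{16}$$

This proves the lower bound on $\Delta^\circ$.

**The noise term.** We have $\Pr\{\|g\|_C^2>s\}\le K^2e^{-s/2}$. As $\delta\le1/K$ and $\omega_\ell\le1$, it follows that

$$\mathbb E_g[\omega_\ell\|g\|_C^2]\le6\log(1/\delta)\,\mathbb E_g\omega_\ell+2\delta.$$

Multiply by $\beta v_\ell/t$, sum over $\ell$, and use (3) and (14). The result is $\int\|\tilde x-x\|_C^2dP=O(\beta^2)\mathcal L(A)$.

Lemma 1 and (15) now show that $\int f_C(z)dP=O(\mathcal L(C)+\mathcal L(A))$. A second use of Lemma 1 gives

$$\int\big[f_C(z)+\|x-z\|^2-f_C(x)\big]dP=O(\beta)(\mathcal L(C)+\mathcal L(A)).$$

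Combining this with (15) and (16) completes the proof. ∎

### C Proof of Lemma 3

Tensor pairings are bilinear, and tensor norms are Frobenius norms. For independent standard Gaussian $g,h$ and a real tensor $T$ of order $m$, we use the standard identities

$$\mathbb E\langle T,H_m(g)\rangle^2=m!\,\|\mathrm{Sym}\,T\|^2,\qquad\mathbb E|\langle T,(g+\mathrm ih)^{\otimes m}\rangle|^2=2^mm!\,\|\mathrm{Sym}\,T\|^2. \tag{17}$$

In both families, terms of different orders are orthogonal.

**The estimator.** For fixed $(x,\nu)$, real $\tau$ and $\theta\in\mathbb R^M$, Gaussian integration gives

$$\mathbb E\,e^{\mathrm i\tau(y-\langle\phi,a\rangle)+\langle\theta,h-\mathrm i\phi\rangle}=e^{-\tau^2d_a/2}\,e^{\tau\langle\theta,x-a\rangle}.$$

Differentiate $m$ times at $\theta=0$ and take $\tau=\sqrt{2k/v}$. The $k$th term of (8) then has conditional mean $b_ke^{-kd_a/v}u^{\otimes m}$. Summing over $k$ gives $\mathbb ES_m=\int u^{\otimes m}d\rho$. Since $t/k\le1/4$, Minkowski's inequality with (4) and (17) gives

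$$\mathbb E\langle T,S_m\rangle^2\le9^n4^{-m}m!\,\|T\|^2. \tag{18}$$

**Traces.** Let $\Sigma_m=\int u^{\otimes m}(u^{\otimes m})^\top d\rho/m!$, which is positive semidefinite. With $s=d_a/v$ we have $\|u\|^2\le ts$. By Cauchy–Schwarz and (4),

$$\|T_m\|^2\le\mathrm{tr}\,\Sigma_m\le\sup_{s\ge0}\frac{(ts)^m}{m!}2^ne^{-4ts}\le2^n4^{-m}. \tag{19}$$

**One projection.** Condition on $\Pi_{m-1}$, which has orthonormal rows. Step 2 is unbiased for $\Pi_m'\Sigma_m\Pi_m'^\top$. By (18), each entry of a summand has second moment at most $9^n16^{-m}\binom{2m}m\le9^n$. The matrix has at most $bM$ rows, so its Frobenius error $e_m$ satisfies

$$\mathbb Ee_m\le bM3^n/\sqrt q.$$

Let $Q_m=\Pi_m'^\top\Pi_m'-\Pi_m^\top\Pi_m$ be the projector onto the discarded directions. By (19), the $(b+1)$st eigenvalue of the true matrix, if there is one, is at most $2^n/b$. Weyl's inequality therefore gives

$$\|Q_m\Sigma_mQ_m\|_{\rm op}\le2^n/b+2e_m. \tag{20}$$

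**Accumulated error.** We have

$$I-\Pi_m^\top\Pi_m=\sum_{j=1}^mQ_j\otimes I^{\otimes(m-j)},$$

and the summands are mutually orthogonal projectors. For vector-valued functions $p$ and $r$, applying Cauchy–Schwarz to each coordinate of $r$ gives

$$\Big\|\int pr^\top d\rho\Big\|^2\le\Big\|\int pp^\top d\rho\Big\|_{\rm op}\int\|r\|^2d\rho.$$

Take $p=Q_ju^{\otimes j}$ and $r=u^{\otimes(m-j)}$. Using (19), (20) and $j!(m-j)!\le m!$, we get

$$\|(Q_j\otimes I^{\otimes(m-j)})T_m\|^2\le2^n(2^n/b+2e_j).$$

By (18), estimating $\Pi_mT_m$ adds mean squared error at most $b9^n/q$. Hence, for $m\le2n$,

$$\mathbb E\|\hat T_m-T_m\|^2\le2n\,2^n\Big(\frac{2^n}b+\frac{2bM3^n}{\sqrt q}\Big)+\frac{b9^n}q=O(n2^{-3n}).$$

**Evaluation.** Set $\hat T_m=0$ for $m>2n$. If exact Hermite tensors were used, then by (7), (17) and (19) the error in the lemma would be at most

$$\sum_m(m+1)\,\mathbb E\|\hat T_m-T_m\|^2=O(n^32^{-3n}).$$

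The average over $h$ is conditionally unbiased. By (17), it adds at most

$$q^{-1}\sum_{m\le2n}(m+1)2^m\,\mathbb E\|\hat T_m\|^2=O(n^22^{3n}/q).$$

The total is below $2^{-n}$, since (3) makes $n$ large. Finally, applying $\Pi_m$ to a rank-one tensor costs $O(mb^2M)$ operations, which gives the stated complexity. ∎

### D Proof of Theorem 1

Until the last step, $\mathcal L$ includes the added noise, so $\mathcal L(C)\ge\eta$ for all $C$.

**Accuracy of one round.** Fix an anchor and a scale. Let $\mathcal F$ consist of all the functions $f_C$, the constant $1$, and the function $z\mapsto(2\log2)v-\|z-a\|^2$. On $B$, these are bounded and Lipschitz with absolute constants.

Suppose first that the round used the exact $Z$ and $G$. By (6), its weighted sum of any $F\in\mathcal F$ is then unbiased for the corresponding part of $\int F(z)dP$.

Codebooks have a $\delta$-net of size at most $(3/\delta)^{KM}$. Passing to this net costs $O(\delta)$ in expectation, because $\mathbb EZ\le1$. Also, $\mathbb EZ^2\le2^{n+1}$ by (19). Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected largest deviation over the net by

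$$O\Big(\sqrt{KM\log(3/\delta)\,2^{n+1}/n_s}\Big)=O(\delta).$$

Now restore $\hat Z$ and $\hat G$. If $\hat Z>0$, then $z\in B$ and (6) give

$$\hat Z\|\hat z-z\|\le\|\sigma\hat G-\hat Z(z-a)\|\le\sigma\|\hat G-G\|+2|\hat Z-Z|.$$

If $\hat Z\le0$, the lost weight satisfies $Z\le|\hat Z-Z|$. In both cases, uniformly over $F\in\mathcal F$, the term $ZF(z)$ changes by $O(|\hat Z-Z|+\|\hat G-G\|)$. By Lemma 3, this has expectation $O(2^{-n/2})=O(\delta)$.

Summing over anchors and scales, the expected uniform error is $O(KJ\delta)=O(\beta^2\eta^2)$. By Markov's inequality, it is at most $\beta\eta$ except with probability $O(\beta\eta)$.

On this event, Lemma 2 shows that taking the positive part of the offset costs $O(\beta)\mathcal L(A)$, and that the total weight is at most $2$ for small $\beta$. (The algorithm aborts if the weight is larger.) Thus, for an absolute constant $c_1$,

$$|\hat{\mathcal L}(C)-\mathcal L(C)|\le c_1\beta\big(\mathcal L(C)+\mathcal L(A)\big)\quad\text{for all }C. \tag{21}$$

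We may round weights and coordinates toward zero on an inverse-polynomial grid, changing all values by at most $\beta\eta$. The summary is then an ordinary multiset of polynomial size, and (21) still holds after enlarging $c_1$.

**Improving the anchors.** There is a polynomial-time algorithm that, given a finite multiset in Euclidean space, returns $K$ centers whose $K$-means cost is within an absolute factor $\alpha_0$ of optimal (Ahmadian et al., 2017). Projecting the centers onto $B$ cannot increase their distances to points of $B$.

Let $A'$ be the new anchors and $C^*$ an optimal codebook. Since $\Delta\ge0$, we have $\hat{\mathcal L}(A')\le\alpha_0\hat{\mathcal L}(C^*)$. Applying (21) to both sides gives

$$(1-c_1\beta)\mathcal L(A')\le\alpha_0(1+c_1\beta)\mathcal L^*+(\alpha_0+1)c_1\beta\,\mathcal L(A).$$

For $\beta$ below an absolute constant, this implies $\mathcal L(A')\le2\alpha_0\mathcal L^*+\mathcal L(A)/2$. Initially $\mathcal L(\{0\})\le2$. After $\lceil\log_2(2/\eta)\rceil$ rounds, therefore,

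$$\mathcal L(A)\le4\alpha_0\mathcal L^*+\eta\le(4\alpha_0+1)\mathcal L^*.$$

Choose $\beta$ to be a sufficiently small constant multiple of $\varepsilon$. The final round then has error at most $\varepsilon\mathcal L(C)$ by (21). Every round uses fresh tasks, so the total failure probability is $O(\beta\eta\log(2/\eta))=O(\beta)\le0.05$.

**Conclusion.** Relative to the original cost, the error is at most $\varepsilon(\mathcal L(C)+\eta)+\eta$. Running the procedure with $\eta/2$ gives the stated bound. Since $n=O(\varepsilon^{-2}\log(K/\eta))$, the total work is (10).

For a fixed list, let $L_0$ be the number of tasks that the algorithm uses, and select them uniformly without replacement. This is within $L_0^2/L$ in total variation of independent sampling from the empirical distribution. Hence $L\ge100L_0^2$ suffices. ∎

### E Proofs of the Corollaries

**Corollary 1.** Run the algorithm on the summary and project its centers onto $B$. Then

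$$(1-\varepsilon)\mathcal L(\hat C)-\eta\le\hat{\mathcal L}(\hat C)\le\alpha\hat{\mathcal L}(C^*)\le\alpha\big((1+\varepsilon)\mathcal L^*+\eta\big).$$

Since $\varepsilon\le1/2$ and $\alpha\ge1$, this implies (11). ∎

**Corollary 2.** Write $x(i)$ for the $i$th coordinate, and put $\theta=\eta/(2KD)$. The statistic $y^2(\phi(i)^2-1)/2$ has mean $\mathbb Ex(i)^2$ and variance $O(1)$. With probability $0.99$, medians of means over $O(\theta^{-2}\log(2M))$ tasks estimate all these means within $\theta/2$.

Let $S$ contain the coordinates whose estimate is at least $\theta$. Then $|S|\le2/\theta$, and $\mathbb Ex(i)^2\le2\theta$ for $i\notin S$. For any center $c$,

$$\|x-c_S\|^2\le\|x-c\|^2+\|x_{\mathrm{supp}(c)\setminus S}\|^2.$$

Restricting a $D$-sparse codebook to $S$ thus increases its cost by at most $2KD\theta=\eta$.

The observations $(\phi_S,y)$ obey (1) with signal $x_S$ and noise variance $\nu+\|x_{S^c}\|^2$. This reduced model preserves the normalization and the cost of every codebook supported on $S$. Apply Corollary 1 to it with fresh tasks, and rescale $\eta$ by a constant. The failure probability is at most $0.05+0.01$. ∎

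**Corollary 3.** For each of the $K$ subspaces, take a $\sqrt\eta$-net of its intersection with $B$. The union $C$ of these nets has at most $K'=\lceil K(3/\sqrt\eta)^D\rceil$ points. By Pythagoras, every $x\in B$ satisfies

$$\mathrm{dist}(x,V)^2\le f_C(x)\le\mathrm{dist}(x,V)^2+\eta.$$

Apply Theorem 1 with $K'$. Since the total weight is at most $2$, the error at $V$ is at most $\varepsilon\mathcal L(V)+4\eta$. Rescaling $\eta$ finishes the proof. ∎

### F Proof of Theorem 2

**Part (a).** We match moments by a pigeonhole argument, in the spirit of Regev & Vijayaraghavan (2017). Take integers $M\ge r\ge1$, and put

$$m=rM,\qquad K=(24r)^M,\qquad s=\frac1{1536r}.$$

By a volume bound, the ball of radius $1/4$ contains $(4s)^{-M}\ge16K$ points at mutual distance at least $s$. Divide $16K$ of them into $K$ groups of $16$, and consider selections of one point from each group. A selection agrees in more than $K/2$ places with at most $2^K16^{K/2}=8^K$ selections. Hence there are $2^K$ selections with pairwise agreement at most $K/2$. Associate with each the uniform distribution on its points, with $\nu=1/2$.

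Relative to $x=0$, the likelihood ratio of one observation is

$$\sum_{k\ge0}\frac{\mathrm{He}_k(\sqrt2y)\,\langle\phi,\sqrt2x\rangle^k}{k!},$$

where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. The terms are orthogonal, with squared $L^2$ norms $(2k-1)!!\,(2\|x\|^2)^k/k!\le4^{-k}$.

The terms with $k>m$ thus have total norm at most $2^{-m}$. The remaining sum has norm at most $2$, and it lies in a fixed space of dimension at most $p=\binom{m+M}M\le(6r)^M$. Both facts survive averaging over $x$.

Since $m+3\le M^2+3\le4^M$, we have $(m+3)p\le K$. The ball of radius $2$ in this space is therefore covered by $(1+2^{m+2})^p<2^K$ balls of radius $2^{-m}$. Two selections fall in the same ball, and their observation laws are within $2^{1-m}$ in total variation.

Both distributions have $\mathcal L^*=1/2$, and together they have at least $3K/2$ support points. A center is at distance less than $s/2$ from at most one of these points. Every codebook therefore misses at least $K/4$ points of one selection, and costs at least $1/2+s^2/16$ under that distribution.

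Choose $r=\lfloor c/\sqrt\varepsilon\rfloor$, with $c$ small enough that $s^2/16>3\varepsilon/2$. Then no codebook succeeds for both distributions, so $L\,2^{1-m}\ge0.8$. Since $2^m=K^{r/\log_2(24r)}$, the claim follows.

**Part (b).** For large $p$, let $K=2^{p-1}$, $D=pK$ and $M=2D$. Divide the coordinates into $2p$ blocks $(k,\pm)$, each of size $K$. A sign vector $s\in\{\pm1\}^p$ selects the support made of the blocks $(k,s_k)$.

Under $\mu_\pm$, draw $s$ uniformly subject to $\prod_ks_k=\pm1$. Then draw independent $\mathcal N(0,1/(4D))$ coefficients on its support, and set $\nu=0$. Conditioning on $\|x\|\le1$ enforces the normalization and changes each law by only $e^{-\Omega(D)}$.

Let $V$ be the union of the $K$ coordinate subspaces used by $\mu_+$. Its cost under $\mu_+$ is zero. Under $\mu_-$, each of these subspaces misses at least one active block. With probability $1-pe^{-\Omega(K)}$, every active block has energy at least $1/(8p)$. The cost is therefore at least $1/(10p)$. An estimate with the stated accuracy and $\eta=1/(50p)$ distinguishes the two cases.

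It remains to compare the observation laws before conditioning. Let $E_{k,\pm}$ be the energy of $\phi$ on block $(k,\pm)$. Given $\phi$ and $s$, the measurement is a centered Gaussian with variance

$$w_s=\bar w+\sum_ks_k\theta_k,\qquad\bar w=\frac{\|\phi\|^2}{8D},\qquad\theta_k=\frac{E_{k,+}-E_{k,-}}{8D}.$$

The $\theta_k$ are independent, and $\mathbb E|\theta_k|\le1/(4p\sqrt K)$. Except with probability $2pe^{-\Omega(K)}$, all block energies exceed $K/2$. In that case $w_s\ge1/8$ throughout $s\in[-1,1]^p$.

Let $\gamma_w$ be the density of $\mathcal N(0,w)$. By the fundamental theorem of calculus in each $s_k$, the difference between the two conditional densities is

$$2^{1-p}\sum_{s\in\{\pm1\}^p}\Big(\prod_ks_k\Big)\gamma_{w_s}=2^{1-p}\Big(\prod_k\theta_k\Big)\int_{[-1,1]^p}\partial_w^p\gamma_w\big|_{w=w_s}\,ds.$$

The heat equation gives

$$\|\partial_w^p\gamma_w\|_1=(2w)^{-p}\,\mathbb E|\mathrm{He}_{2p}|\le(2w)^{-p}\sqrt{(2p)!}\le(p/w)^p.$$

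The total variation distance for one observation is therefore at most

$$(2/\sqrt K)^p+O(p)e^{-\Omega(K)}=K^{-\Omega(\log K)}.$$

Distinguishing $\mu_+$ from $\mu_-$ with probability $0.9$ thus requires $K^{\Omega(\log K)}$ tasks. ∎
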